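# A Wendel formula for three equiprobable classes and its application to the generalized inverse algorithm

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Two classical facts govern the linear separation of two pattern classes. One is the test of Ho and Kashyap [1], by which a nonzero residual with no positive component proves the inequalities inconsistent. The other is the formula of Wendel [2] and Cover [3]. Call random patterns $x_1,\dots,x_N\in\mathbb R^n$ *symmetric* if they are independent, each $x_l$ has the same law as $-x_l$, and each lies in any fixed hyperplane through the origin with probability zero. Two classes of such patterns are separable with probability $\Pr[\mathrm{Bin}(N-1,\tfrac12)<n]$, whatever their distributions.

Geary and Li [4] carried the test over to $R$ classes by means of the simplex code of Chaplin and Levadi [5]. Let $e_1,\dots,e_R$ be the unit vertex vectors of a regular simplex centered at the origin of $\mathbb R^{R-1}$, and let $j(l)$ be the class of $x_l$. The inequalities to be solved for the $n\times(R-1)$ matrix $U$ are

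$$x_l^tU(e_{j(l)}-e_q)>0\qquad\text{for all } l\text{ and all } q\ne j(l).\tag{1}$$

This paper asks how often that test can be *misled*, meaning that (1) is consistent and yet some admissible initial matrix produces the verdict of inconsistency. According to Lemma 2 and Theorem II of [4], this never happens. In fact it happens for every $R\ge3$.

For three classes the question has an exact answer, because Wendel's formula has a three-class counterpart. Let the patterns be symmetric, and let their classes be equiprobable and drawn independently of one another and of the patterns. It will be shown that the probability that (1) is consistent does not depend on the distributions, and equals

$$\Pr\left[\mathrm{Bin}(N-1,\tfrac12)+\mathrm{Bin}(N,\tfrac13)<2n\right]\tag{2}$$

up to an explicit, exponentially small term. The two binomial variables are independent. The probability that the test can be misled is also distribution-free, and it tends to one when $N/n$ has a limit strictly between $12/7$ and $12/5$. Finally, no distribution-free formula for the consistency of (1) exists for four or more classes, or for three classes of unequal probability.

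The known exact identities for linear separability are few and concern two classes; Kuchelmeister [6] reviews them. Multi-class results have been asymptotic and tied to special distributions [7–9]. In particular, as far as the present author recalls, the limiting capacities found below already occur in nonrigorous calculations for clock neurons [8]. What is claimed here is the exact finite law, its freedom from the distribution, and the converse.

The counting tool is the Euler characteristic, which underlies Zaslavsky's enumeration of the regions of a hyperplane arrangement [10]. The decision regions for three classes are not those of an arrangement. The new observation is that their indicator functions, added to those of their negatives, give a linear combination of indicators of subspaces.

## DEVELOPMENT OF THE MULTI-CLASS TEST

Let $A$ have the rows $x_l^t$, let $A^\#$ be its generalized inverse, and put $\Pi=I-AA^\#$. A matrix $B$ with rows $b_l^t$ is *admissible* if $b_l^t(e_{j(l)}-e_q)>0$ for all $l$ and all $q\neq j(l)$. Starting from an admissible $B(0)$, the algorithm of [4] forms

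$$U=A^\#B,\qquad Y=AU-B=-\Pi B,\qquad z_{lq}=y_l^t(e_{j(l)}-e_q),$$

where $y_l^t$ is a row of $Y$. The test *fires* if $Y\ne0$ and all $z_{lq}\le0$. If some $z_{lq}>0$, then $B$ is replaced by $B+pH$, where the rows of $H$ and the optimum scalar $p$ are determined by

$$h_l^t(e_{j(l)}-e_q)=\eta_{lq}=2\sinh\max(z_{lq},0),\qquad p=\frac{\langle H,Y\rangle}{\|\Pi H\|^2}.\tag{3}$$

Matrix norms and inner products are those of Frobenius. With $\kappa=R/(R-1)$ one has

$$e_r^t(e_j-e_q)=-\kappa\delta_{qr}\quad(q,r\ne j),\qquad \sum_{q<r}(e_q-e_r)(e_q-e_r)^t=R\kappa I.\tag{4}$$

The test turns out to concern a different set of inequalities,

$$x_l^tUe_q<0\qquad\text{for all } l\text{ and all } q\ne j(l).\tag{5}$$

These are the constraints behind the machine of Lee, Lin and Wahba [11]; see also [12]. Since $\sum_qe_q=0$, they imply (1). For $R=2$ the two sets coincide.

## THEOREM I

*Theorem I:* Let the inequalities (1) be consistent.

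1) If (5) is consistent, then from every admissible $B(0)$ the test never fires, and a solution of (1) is reached in finitely many steps.

2) If (5) is inconsistent, then the test fires at once for some admissible $B(0)$. If, moreover, $U=0$ is the only solution of (5) with $<$ replaced by $\le$, then $B(0)$ can be chosen so that the algorithm stops at $U=0$.

*Proof:* By (4), all $z_{lq}\le0$ exactly when $y_l=\sum_{q\ne j(l)}c_{lq}e_q$ with $c_{lq}\ge0$. The condition $\Pi Y=Y$ then reads

$$\sum_{l}\sum_{q\neq j(l)}c_{lq}\,x_le_q^t=0.\tag{6}$$

By Gordan's theorem of the alternative, (6) has a nonzero solution $c\ge0$ if and only if (5) is inconsistent.

*Part 1:* Every nonzero $Y=\Pi Y$ now has $z_{\max}=\max z_{lq}>0$, so the test never fires. By compactness, $z_{\max}\ge\gamma\|Y\|$ for a constant $\gamma>0$. From (4),

$$R\kappa\,h_l^ty_l=\sum_{q<r}(\eta_{lq}-\eta_{lr})(z_{lq}-z_{lr}).$$

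Every term is nonnegative, because $\eta$ is a nondecreasing function of $z$. Since $\eta_{l,j(l)}=z_{l,j(l)}=0$, one obtains $R\kappa\langle H,Y\rangle\ge\eta_{\max}z_{\max}$. In particular $p$ is well defined and positive. Also $\|H\|\le C\eta_{\max}$ for a constant $C$. Each step therefore lowers $\|Y\|^2$ by

$$\frac{\langle H,Y\rangle^2}{\|\Pi H\|^2}\ge\left(\frac{\gamma}{CR\kappa}\right)^2\|Y\|^2,$$

and $Y\to0$. The positive numbers $b_l^t(e_{j(l)}-e_q)$ never decrease, and $AU=B+Y$. Hence (1) holds after finitely many steps.

*Part 2:* Take the matrix $Y\ne0$ supplied by (6) and a solution $U^*$ of (1). Then $B(0)=AU^*-Y$ is admissible and has residual $Y$. Under the further hypothesis, Stiemke's theorem of the alternative gives a solution of (6) with every $c_{lq}>0$. Then $B(0)=-Y$ is admissible and $A^\#B(0)=0$. ∎

*Example 1:* The initial matrix recommended in [4], with rows $\beta e_{j(l)}^t$, can itself mislead the test. Let $R\ge3$, and place one augmented pattern $x_l=(1,t_l)^t$ in class $l$, where $t_l=l-(R+1)/2$. The discriminants $2t_qt-t_q^2$ separate the classes. With $S=\sum_l t_l^2$, the first step gives

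$$x_l^tU(e_l-e_q)=\beta\kappa\,\frac{t_l(t_l-t_q)}S,\qquad z_{lq}=\beta\kappa\left[\frac{t_l(t_l-t_q)}S-1\right]\quad(q\ne l).$$

Since $t_l(t_l-t_q)\le2t_R^2\le S$, the test fires, although $U$ fails (1) at every interior pattern. The failure of the first fit is the familiar masking of classes by least squares [13]; here the algorithm also stops there.

## DEVELOPMENT OF THE THREE-CLASS FORMULA

By Theorem I, the test can be misled exactly when (1) is consistent and (5) is not. For $R=3$, both sets of inequalities require each $U^tx_l$ to lie in a sector of the plane, so they can be treated together.

Let $M\ge3$ rays cut the plane into open sectors $K_1,\dots,K_M$, each of angle less than $\pi$. Let $L_1,\dots,L_M$ be the lines spanned by these rays, a line being listed twice if two rays are opposite. Define a random subspace $V$ by

$$V=\begin{cases}\mathbb R^2&\text{with probability }1/M,\\ L_i&\text{with probability }1/(2M)\text{ for each index }i,\\ \{0\}&\text{with probability }(M-2)/(2M).\end{cases}\tag{7}$$

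Among $N$ independent copies $V_1,\dots,V_N$, let $t$ be the number equal to $\{0\}$, let $s$ be the number of lines, and let $s^*$ be the largest number equal to any one line. Put

$$D=\max\{0,\;2n-2t-s,\;n-t-s+s^*\}.\tag{8}$$

*Lemma 1:* Fix $V_1,\dots,V_N$. For symmetric patterns, the space of $n\times2$ matrices $U$ with $U^tx_l\in V_l$ for all $l$ has dimension $D$ almost surely.

*Proof:* The $t$ conditions $U^tx_l=0$ almost surely leave a space of dimension $2n'$, where $n'=\max(n-t,0)$. Condition on these $t$ patterns. Each line $V_l$, with normal $\lambda_l$, imposes on this space one functional from

$$E_l=\{U\mapsto x^tU\lambda_l:x\in\mathbb R^n\}.$$

Each $E_l$ has dimension $n'$, and two of them belonging to different lines span the whole dual space.

Rado's theorem [14] states that the largest rank of $s$ vectors, one chosen from each of $s$ subspaces $E_l$, is the minimum over index sets $J$ of $s-|J|+\dim\sum_{l\in J}E_l$. Here this minimum is $\min(s,\,n'+s-s^*,\,2n')$. A minor witnessing this rank is a nonzero multilinear function of the patterns it involves. Exposing those patterns one at a time shows that it vanishes with probability zero. Subtracting the rank from $2n'$ gives (8). ∎

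*Theorem II:* Let the patterns be symmetric. Let the $j(l)$ be uniform on $\{1,\dots,M\}$, independent of one another and of the patterns.

1) The probability that some $U$ has $U^tx_l\in K_{j(l)}$ for all $l$ is

$$P_M=E\,(-1)^{s+D}.\tag{9}$$

For $N\ge n$, the probability that only $U=0$ has $U^tx_l\in\overline{K}_{j(l)}$ for all $l$ is $P'_M=E\,(-1)^D$. Neither number depends on the distributions of the patterns.

2) If $M\ne4$, then both $P_M$ and $1-P'_M$ differ by at most $2M(0.99)^N$ from

$$\Pr\left[\mathrm{Bin}(N-1,\tfrac12)+\mathrm{Bin}(N,1-\tfrac2M)<2n\right],\tag{10}$$

the two binomial variables being independent.

*Proof:*

*Part 1:* Write $[K]$ for the indicator function of $K$. The sectors, the open rays and the origin partition the plane. Adding this relation to its reflection in the origin, one obtains

$$\sum_{j}\big([K_j]+[-K_j]\big)=2[\mathbb R^2]-\sum_i[L_i]+(M-2)[\{0\}].\tag{11}$$

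The absolute values of the coefficients on the right, divided by $2M$, are the probabilities (7).

The Euler characteristic $\chi$ is a linear functional on the span of indicators of polyhedra, with value $(-1)^d$ on every nonempty relatively open convex polyhedron of dimension $d$ [15]. For signs $\epsilon_l=\pm1$, the function

$$U\longmapsto\prod_l[\epsilon_lK_{j(l)}](U^tx_l)$$

is the indicator of an open convex polyhedron in $\mathbb R^{2n}$. Its Euler characteristic is 1 if that polyhedron is nonempty and 0 otherwise.

By the symmetry of the patterns, inserting independent random signs leaves the required probability unchanged. Average over the signs and classes, substitute (11) for each $l$, and expand the product. The term belonging to $V_1,\dots,V_N$ is the indicator of the subspace in Lemma 1, multiplied by $(-1)^s$ and by the probability of $V_1,\dots,V_N$. Applying $\chi$ gives (9).

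For closed sectors, (11) holds with a plus sign before $\sum_i[L_i]$. When $N\ge n$ the patterns almost surely span $\mathbb R^n$, so the closed cone of solutions is pointed. If this cone is $\{0\}$, then $\chi=1$. Otherwise it consists of its apex and the product of a polytope with an open ray, so $\chi=1-1=0$. The same expansion now gives $P'_M$.

*Part 2:* Put $W=s+2t$. The codimension of $V$ has generating function

$$\frac1M+\frac\zeta2+\frac{M-2}{2M}\zeta^2=\frac{1+\zeta}2\left(\frac2M+\frac{M-2}M\zeta\right).$$

Thus $W$ is distributed as $W'+\xi$, where $W'$ is the sum in (10) and $\xi$ is an independent fair bit.

Suppose first that $D$ is replaced by $D_0=\max(0,2n-W)$. Since $s$ and $W$ have the same parity, $(-1)^{s+D_0}$ equals 1 for $W\le2n$ and $(-1)^W$ for $W\ge2n$. Its average over $\xi$ is the indicator of $W'<2n$. Likewise the average of $(-1)^{D_0}$ is the indicator of $W'\ge2n$.

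If $D\ne D_0$, then $s^*>n-t>s-s^*$, so one line is drawn more often than all other lines together. For $M\neq4$, each line has probability $a\le1/5$. Chernoff's bound for a given line is

$$\left(\tfrac12+2\sqrt{a(\tfrac12-a)}\right)^N\le(0.99)^N.$$

There are at most $M$ lines, and two signs differ by at most 2. This proves Part 2. ∎

From now on $P_3$ and $P_6$ refer to equal sectors. In both cases there are three distinct lines. Explicitly,

$$P_3=6^{-N}\sum_{u+s_1+s_2+s_3+t=N}\frac{N!}{u!\,s_1!\,s_2!\,s_3!\,t!}\;2^u(-1)^{s+D},\tag{12}$$

with $s=s_1+s_2+s_3$ and $s^*=\max s_i$. The number $P_6$ is the same sum with $2^t$ in place of $2^u$.

*Corollary 1:* Let $R=3$, with symmetric patterns and independent equiprobable classes. Then (1) is consistent with probability $P_3$, and the test can be misled with probability exactly $P_3-P_6$. If $n\to\infty$ and $N/n\to\alpha>0$, then with probability tending to one:

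- for $\alpha<12/7$, the algorithm solves (1) from every admissible initial matrix;
- for $12/7<\alpha<12/5$, (1) is consistent, but from some admissible initial matrix the algorithm stops at $U=0$ and declares it inconsistent;
- for $\alpha>12/5$, (1) is inconsistent.

*Proof:* Inequalities (1) prescribe three sectors of $120^\circ$. Inequalities (5) prescribe three sectors of $60^\circ$, which together with their negatives form the case $M=6$. By symmetry of the patterns, (5) is therefore consistent with probability $P_6$, and its nonstrict form has only the zero solution with probability $P'_6$. By the law of large numbers, (10) passes from 1 to 0 at $\alpha=4M/(3M-4)$. Theorem I gives the rest. ∎

*Example 2:* For $N=3$ and $n=2$, one finds $P_3=174/216$ and $P_6=102/216$. Three symmetric patterns in the plane can thus mislead the test with probability exactly $1/3$.

## EXTENSION TO AUGMENTED PATTERNS

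Patterns with a constant first component are not symmetric. A substitute for the value $P_6$ is given by the next lemma, which makes no assumption on the patterns. It uses the standard count of supporting constraints, as in [16].

*Lemma 2:* For any $N>2n$ patterns in $\mathbb R^n$, the fraction of the $3^N$ class assignments for which (5) is consistent is at most $\exp[-(N-2n)^3/(6N^2)]$.

*Proof:* For each classified subset of the patterns on which (5) is consistent, take the matrix of least norm with $x_l^tUe_q\le-1$ for all $q\ne j(l)$. By the Kuhn–Tucker conditions and Carathéodory's theorem, some $2n$ or fewer of the constraints give the same optimum. Fix such a set, and let $f_l$ count its members that belong to pattern $l$.

Now vary the class of $l$ alone, and let $U_0$ be the optimum with $l$ omitted. A class with $f_l=0$ has optimum $U_0$. No matrix satisfies the constraints at $l$ for all three $q$, so at most one class has $f_l=0$.

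Suppose that class 1 does. Then $U_0$ satisfies the constraints $q=2,3$ at $l$. If classes 2 and 3 both had $f_l=1$, both optima would be obtained by adding the single constraint $q=1$ to those of the other patterns. One matrix would then satisfy all three constraints, which is impossible. In every case, therefore, summation over the consistent classes gives

$$\sum e^{-\theta f_l}\le1+e^{-\theta}+e^{-2\theta}\le3e^{-\theta+\theta^2/2}\qquad(\theta\ge0).$$

If consistent assignments exist, choose one uniformly and reveal its classes in a random order. Within the first $m$ patterns, the last one has $Ef_l\le2n/m$. By Gibbs' inequality, the conditional entropy of its class is at most

$$\log3-\theta+\theta^2/2+2n\theta/m.$$

For $m>2n$ take $\theta=1-2n/m$. The total entropy, which is the logarithm of the number of consistent assignments, is then at most

$$N\log3-\tfrac12\sum_{m=2n+1}^N(1-2n/m)^2\le N\log3-\frac{(N-2n)^3}{6N^2}.\qquad∎$$

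*Corollary 2:* Let symmetric patterns be augmented by a constant component, and given three independent equiprobable classes. If $n\to\infty$ and $N/n\to\alpha>0$, the probability that the test can be misled tends to zero for $\alpha<12/7$ and to one for $2<\alpha<12/5$.

*Proof:* An added component preserves the consistency of (1) and of (5). Combine Corollary 1, Lemma 2 and Theorem I. ∎

## EXTENSION TO MORE CLASSES AND UNEQUAL CLASSES

Call a partition of the patterns *separable* if there are linear functions, one for each block, each strictly largest on its own block. A single block is called separable if it lies in an open half-space.

Inequalities (1) are consistent exactly when the partition into classes is separable. Indeed, any $R$ weight vectors take the form $Ue_q$ after their mean is subtracted, and when at least two classes occur, an absent class may be given the mean of their functions.

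*Lemma 3:* A partition with at least two blocks, one of them a single nonzero pattern $z$, is separable if and only if the other blocks are separable and $z$ lies in the convex cone of none of them.

*Proof:* Necessity is immediate. For sufficiency, perturb the functions of the other blocks so that one of them, $g_C$, is strictly largest at $z$. The block $C$ lies in an open half-space and its cone omits $z$. Hence some linear $g$ is positive at $z$ and negative on $C$. Give $z$ the function $g_C+\varepsilon g$, with $\varepsilon>0$ small. ∎

*Theorem III:* Let $R\ge2$, and let the classes be drawn independently of one another and of the patterns, with positive probabilities $\pi_1,\dots,\pi_R$. The probability that (1) is consistent for symmetric patterns depends only on $N$ and $n$ if and only if

$$R=2,\qquad\text{or}\qquad R=3\ \text{ and }\ \pi_1=\pi_2=\pi_3.$$

In every other case it varies already among identically distributed symmetric patterns with a density, for $N=6$ and $n=3$.

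*Proof:* Sufficiency is Wendel's formula together with Theorem II. For necessity, take $R\ge3$, $N=6$ and $n=3$.

*Part 1: The dependence on the distribution.* The planes $x_l^\perp$ form six lines in the projective plane. These cut it into 16 cells, whose numbers of sides $v$ satisfy $\sum v=60$. Put $Q=\sum v^2$, and let $\tau$ be the number of triangular cells.

Given these lines, the 64 choices of sign for the patterns are equally likely. Each cell corresponds to two opposite choices for which the patterns lie in an open half-space. By central projection the patterns then form a planar set with $v$ hull vertices.

Let $\sigma_\lambda$ be the sum of the probabilities of separability over all partitions with block sizes $\lambda$. Write $\doteq$ for equality up to a term that does not depend on the distribution. By Wendel's formula and Lemma 3, $\sigma_\lambda\doteq0$ except possibly for $\lambda=411,\ 3111,\ 321,\ 222$.

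*Type 411.* By Lemma 3, both single patterns must lie outside the cone of the other four. Apply inclusion and exclusion. Wendel's formula gives the probability that one of them is inside, and also the probability that the cone is all of $\mathbb R^3$. There remains the event that all six patterns lie in a half-space and neither single pattern is a hull vertex. Thus

$$\sigma_{411}\doteq\frac1{32}E\sum\binom{6-v}2\doteq\frac{EQ}{64}.$$

*Type 3111.* All three single patterns must lie outside the cone of the triple. Each is inside with probability $1/8$. The terms with two inside count triangular cells in arrangements of five lines. There are always five such cells, because five points in general position lie on a conic. The terms with three inside count triangular cells of the six lines, so

$$\sigma_{3111}\doteq-\frac{E\tau}{32}.$$

*Type 321.* Reverse the signs of the pair. The condition becomes that the triple and the pair lie in one half-space, while the single pattern is outside the cone of the triple. Hence $\sigma_{321}\doteq-\frac1{32}E\sum\nu$, where $\nu$ counts the nonconvex quadruples of the planar set belonging to a cell.

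The number $\nu$ is found by the double count of [17]. Let $a_i$ be the number of lines through two of the six points that have $i$ points on their smaller side. Then $a_0=v$ and $a_0+a_1+a_2=15$. Count the instances of such a line separating two other points. A convex quadruple contributes two and a nonconvex one three, so

$$30+\nu=3a_1+4a_2,\qquad\text{that is,}\qquad \nu=30-4v-a_1.$$

Given a line counted by $a_1$, reverse the sign of its lone point. This gives another half-space choice, together with a hull edge and a hull vertex not on that edge. The correspondence is bijective, because reversing a pattern preserves the half-space property exactly when it is a hull vertex. Therefore $\sum a_1=\sum v(v-2)$, and

$$\sigma_{321}\doteq\frac{EQ}{32}.$$

*Type 222.* With three equiprobable classes, all partitions into three blocks are equally likely. Theorem II thus gives $\sigma_{411}+\sigma_{321}+\sigma_{222}\doteq0$, whence

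$$\sigma_{222}\doteq-\frac{3\,EQ}{64}.$$

A given partition of type $\lambda$ occurs with probability $m_\lambda=\sum\pi_{i_1}^{\lambda_1}\pi_{i_2}^{\lambda_2}\cdots$, summed over ordered distinct indices. Collecting terms, one obtains

$$64\Pr[\text{(1) is consistent}]\doteq(m_{411}+2m_{321}-3m_{222})\,EQ-2m_{3111}\,E\tau.\tag{13}$$

*Part 2: Both coefficients must vanish.* Write the right side of (13) as $E\Psi(x_1,\dots,x_6)$. Suppose that it has one value $c$ for all identically distributed symmetric patterns with a density.

Given vectors $w_1,\dots,w_6$ in general position, let $\mu_i$ be uniform on two small balls about $\pm w_i$. Apply the supposition to the mixtures $\sum\theta_i\mu_i$, homogenize, and compare coefficients of $\theta_1\cdots\theta_6$. Since $\Psi$ is symmetric in its arguments, unchanged by signs and locally constant, it follows that $\Psi(w_1,\dots,w_6)=c$.

Now consider three classical arrangements of six lines [18].

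| Patterns | Cells with 3, 4, 5, 6 sides | $(Q,\tau)$ |
|---|---|---|
| Vertices of a convex hexagon | 6, 9, 0, 1 | (234, 6) |
| The same, with one vertex pushed just across the chord of its neighbors | 6, 8, 2, 0 | (232, 6) |
| The six vertex axes of a regular icosahedron | 10, 0, 6, 0 | (240, 10) |

The three points $(Q,\tau)$ are not collinear, so both coefficients in (13) vanish. The equation $m_{3111}=0$ forces $R=3$. By the inequality of arithmetic and geometric means, $m_{411}\ge m_{222}$ and $m_{321}\ge m_{222}$, with equality only for $\pi_1=\pi_2=\pi_3$. ∎

## CONCLUSION

The multi-class test of Geary and Li certifies the inconsistency of (5), which for three or more classes does not imply that of (1). For three equiprobable classes and symmetric patterns, both sets of inequalities obey exact distribution-free laws, with capacities of $12/7$ and $12/5$ patterns per dimension. Between these values the patterns are almost always separable, and the test can almost always be misled. Apart from Wendel's two-class case, this is the only choice of classes and class probabilities for which the consistency of (1) has a distribution-free law.

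Three matters are not settled here:

- The probabilities refer to the existence of a misleading initial matrix. For the particular initial matrix of [4], only Example 1 is given.
- For augmented patterns, the exact thresholds are not determined.
- Theorem III concerns exact probabilities and makes no assertion about limiting capacities.
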